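# FLEET SIZE VERSUS DISTANCE IN CAPACITATED VEHICLE ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the capacitated vehicle routing problem with one depot, identical vehicles, unsplittable weights and shortest path distances. Let $b$ be the least feasible number of vehicles and $z^*$ the least total distance. The two minima need not be reached by the same solution, and we ask how far they can conflict. We show that some solution always has distance at most $3z^*/2$ and fewer than $3b/2+3$ vehicles. No common factor below $3/2$ is possible, even on trees.

More generally, let $r(\varepsilon)$ be the worst case distance ratio when $(1+\varepsilon)b+O(1)$ vehicles are allowed. Then $r(\varepsilon)=2-\varepsilon$ for $1/2\le\varepsilon\le1$, and this formula fails for every smaller $\varepsilon$. As $\varepsilon\to0$, the product $\varepsilon r(\varepsilon)$ lies between $0.4045-o(1)$ and $0.5+o(1)$. The upper bounds come from polynomial procedures that transform given solutions.

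Key words: vehicle routing, fleet size, trees, bin packing, worst case analysis.

## RÉSUMÉ

Pour le problème de tournées à un dépôt, avec véhicules identiques, poids indivisibles et distances de plus court chemin, soient $b$ le nombre minimal de véhicules et $z^*$ la distance minimale. Il existe toujours une solution de distance au plus $3z^*/2$ utilisant moins de $3b/2+3$ véhicules. Aucun facteur commun inférieur à $3/2$ ne convient, même sur un arbre. Avec $(1+\varepsilon)b+O(1)$ véhicules, le pire rapport des distances vaut $2-\varepsilon$ pour $1/2\le\varepsilon\le1$. Lorsque $\varepsilon\to0$, il est compris, au premier ordre, entre $0{,}4045/\varepsilon$ et $0{,}5/\varepsilon$.

Mots-clés : tournées de véhicules, taille de la flotte, arbres, bin packing.

---

An instance of the capacitated vehicle routing problem (CVRP) consists of a connected graph with nonnegative edge lengths, a depot, and customers $i$ with rational weights $q_i\in(0,1]$. The vehicle capacity is scaled to 1. Each vehicle follows a closed walk from the depot and collects a total weight of at most 1. Each weight is collected by a single vehicle. We write

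- $b$ for the least feasible number of vehicles, which is the optimal bin packing value of the weights;
- $z(m)$ for the least total distance with at most $m$ vehicles;
- $z^*$ for the least total distance with an unlimited fleet.

In their study of the CVRP on trees, Labbé, Laporte and Mercure (1989) give an example with $b=2$, $z(2)=14$ and $z(3)=12$. A spare vehicle can thus shorten the routes. This raises the question studied here: how much distance can be lost, in the worst case, with a given proportion of spare vehicles? In particular, is there always one solution that is good for both objectives?

For $\varepsilon>0$, let $r(\varepsilon)$ be the infimum of the numbers $\rho$ with the following property: for some constant $C$, every instance has a solution with at most $(1+\varepsilon)b+C$ vehicles and distance at most $\rho z^*$. Merging routes whose loads fit together gives $r(1)=1$.

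The closest earlier work that we know of is that of Twigg and Xavier (2015). They pack coloured items into few bins so that each colour meets few bins. Translated to routing, their lower bound and their algorithm place $r(\varepsilon)$ between about $1/(4\varepsilon)$ and $2/\varepsilon$ for small $\varepsilon$. Their guarantees allow each colour a constant number of additional bins. When the colours are routes, this allowance multiplies the distance by a constant, so it gives no information on ratios below 2.

Related packing models are colour fragmentation (Barkel et al. 2024) and the price of clustering (Azar et al. 2019, Epstein 2019). Li, Simchi-Levi and Desrochers (1992) compare fleet size and distance when route length, rather than load, is bounded. Stein and Wein (1997) study simultaneous guarantees for two scheduling objectives. For distance alone on trees, Mathieu and Zhou (2022) improved the ratio 2 of Labbé et al. to $3/2+\eta$, for any fixed $\eta>0$.

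We prove that

(i) $r(\varepsilon)=2-\varepsilon$ for $1/2\le\varepsilon\le1$, whereas $r(\varepsilon)>2-\varepsilon$ for $\varepsilon<1/2$;

(ii) up to a constant number of vehicles, the best ratio that can be guaranteed for both objectives at once is exactly $3/2$;

(iii) $0.4045-o(1)\le\varepsilon r(\varepsilon)\le 1/2+o(1)$ as $\varepsilon\to0$.

We do not determine the exact constant in (iii).

Trees are the worst case for this question. Take a solution whose routes collect the sets $U_k$ and have lengths $c_k$. Consider any packing of the weights in which $U_k$ meets $n_k$ bins. Give each bin a vehicle, which follows in turn every old route from which it collects. The resulting distance is at most

$$\sum_k n_kc_k. \tag{1}$$

Now form a *cluster tree*. Join one customer of $U_k$ to the depot by an edge of length $c_k/2$, and join the other customers of $U_k$ to that one by edges of length zero. We call $U_k$ a *cluster* of *cost* $c_k$. On this tree, (1) is exactly the distance needed by the packing, and $z^*=\sum_kc_k$.

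If the original solution is optimal, the tree has the same $b$ and $z^*$ as the original instance, and its $z(m)$ is at least as large for every $m$. Hence $r(\varepsilon)$ is unchanged if only trees are considered.

Section 1 gives lower bounds on $r$. Section 2 describes a heuristic that matches them for $1/2\le\varepsilon\le1$. Section 3 treats small $\varepsilon$, and section 4 collects the results.

## 1. Lower bounds

Both constructions are cluster trees with heavy customers at the depot. Vehicles can be saved only by dispersing distant clusters among the vehicles that collect these customers.

**Proposition 1 (linear lower bounds).**

For every $\varepsilon>0$,
$$r(\varepsilon)\ge\max\{2-\varepsilon,\ 9/4-3\varepsilon/2\}.$$

**Proof.**

Let $N\ge2$ and $u,w\ge0$ be integers with $3u\le N$ and $3u+2w\le2N-1$. Put $\delta=1/(28N)$. Take

- $N$ clusters of cost 0, each with one weight $1/2+\delta$;
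- $u$ clusters of cost 1, each with three weights $1/4+\delta$;
- $w$ clusters of cost 2, each with weights $1/4-2\delta$, $1/4-2\delta$ and $5\delta$.

A bin holding a weight $1/2+\delta$ has room for one compartment of size $1/4+\delta$ and one of size $1/4-2\delta$. All the weights $5\delta$ fit together in one compartment. The conditions on $u$ and $w$ therefore give $b=N$. Also $z^*=u+2w$.

In a solution with $m$ vehicles, call a cluster *concentrated* if some vehicle collects more than $1/2$ from it. At most $m$ clusters are concentrated, and these include the first $N$. A cluster of the second kind that is not concentrated is visited three times, and one of the third kind at least twice. In either case the distance increases by at least 2. Hence

$$z(m)\ge u+2w+2(u+w+N-m). \tag{2}$$

Let $m\le(1+\varepsilon)N+C$ and $N\to\infty$. The choice $u=0$, $w=N-1$ gives the ratio $2-\varepsilon$. The choice $u=\lfloor N/3\rfloor$, $w=\lfloor(N-1)/2\rfloor$ gives $9/4-3\varepsilon/2$. □

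The next bound refines the example of Twigg and Xavier, which has a single small weight. We use several small weights taken from Sylvester's sequence, a standard source of bin packing examples, and give each its own distance. Let $s_1=2$ and $s_{i+1}=s_i^2-s_i+1$, so that $\sum_{i\ge1}1/s_i=1$. Define

$$\gamma=\sum_{i\ge1}\frac{s_i-1}{s_i^2}=\frac14+\frac29+\frac6{49}+\frac{42}{1849}+\cdots=0.6179\ldots$$

**Proposition 2 (lower bound for small fleets).**

For $0<\varepsilon<1/4$,
$$r(\varepsilon)\ge\frac{1-\varepsilon}{4\gamma\varepsilon}>0.4045\,\frac{1-\varepsilon}{\varepsilon}.$$

**Proof.**

Fix $h\ge1$ and a rational $g\in(\varepsilon,1/2)$. Choose rationals $w_i>g/s_i$ $(i=1,\ldots,h)$ with $\sum_iw_i\le g$. Let $N$ be a common multiple of the numbers $\nu_i=\lfloor1/w_i\rfloor$.

Take $N$ clusters of cost 0, each with one heavy weight $1-g$. For each $i$, add $N/\nu_i$ clusters of cost $(s_i-1)w_i$, each with $\nu_i$ weights $w_i$. Then $b=N$ and

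$$z^*=N\sum_{i\le h}\frac{(s_i-1)w_i}{\nu_i}\le N\sum_{i\le h}\frac{(s_i-1)w_i^2}{1-w_i}.$$

A vehicle with a heavy weight carries at most $s_i-1$ weights $w_i$. What it collects from an added cluster is therefore at most the cost of that cluster. If $m\le(1+\varepsilon)N+C$, the vehicles without a heavy weight collect at most $\varepsilon N+C$ in all. Thus

$$z(m)\ge N\sum_{i\le h}w_i-\varepsilon N-C.$$

Letting successively $N\to\infty$, $w_i\to g/s_i$ and $h\to\infty$ gives

$$r(\varepsilon)\ge\frac{(1-g/2)(g-\varepsilon)}{\gamma g^2}.$$

Finally, let $g\to2\varepsilon$. □

## 2. Heuristic and upper bound

The following procedure takes any feasible solution and a parameter $\theta\in[0,1/2]$. It cuts some routes into two or three parts and then repacks. It does not need to know $b$.

**Step 1. Merging routes**

While two routes have a combined load of at most 1, concatenate them. Denote the customer sets, loads and lengths of the resulting routes by $U_k$, $L_k$ and $c_k$. At most one route has $L_k\le1/2$. It is called *light* and will not be cut.

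**Step 2. Preparing the cuts**

For every other route, start with each customer as a separate part. Unite the two lightest parts as long as there are more than three. Add empty parts if there are fewer than three.

If the two lightest parts now weigh at most $1/2$ together, unite them and put $k$ in the set $A$. Otherwise keep three parts and put $k$ in the set $B$.

Let $p_k$ be the weight of the heaviest resulting part. For $k\in A$, let $p'_k$ be the weight of the other part.

**Step 3. Selecting the routes to cut**

Set $y_k=\theta$ for $k\in A$ and $y_k=\theta/2$ for $k\in B$. Let $\mathcal F$ consist of the sets

$$\{k\in A:p_k\le u\},\qquad\{k\in B:p_k\le u\},\qquad\{k\in A:p'_k\ge u\}\qquad(u\in\mathbb R).$$

Write $y(S)=\sum_{k\in S}y_k$. Find a 0–1 vector $Y$ minimizing $\sum_Ac_kY_k+2\sum_Bc_kY_k$ subject to

$$\lfloor y(S)\rfloor\le Y(S)\le\lceil y(S)\rceil\qquad(S\in\mathcal F). \tag{3}$$

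**Step 4. Repacking**

Form a list of *pieces*: the nonempty parts of each route with $Y_k=1$, and the whole set $U_k$ for each remaining route. Pack the pieces by FIRST FIT DECREASING, and assign a vehicle to each bin as in (1). □

Step 3 is a linear program. The first two kinds of sets form a laminar family, and so does the third kind. The incidence matrix of a union of two laminar families is totally unimodular (Schrijver 2003, Chapter 41). Hence (3), together with $0\le Y\le1$, defines an integral polytope. This polytope contains $y$, so

$$\sum_Ac_kY_k+2\sum_Bc_kY_k\le\theta\sum_kc_k. \tag{4}$$

We also record two properties of step 2. A part formed while at least four parts remain weighs at most $L_k/2$, and the two lightest of three parts weigh at most $2L_k/3$ together. It follows that

(a) for $k\in A$, we have $p'_k\le1/2$, and the heavier part either is a single customer or satisfies $p_k\le\min\{1/2,2L_k/3\}$;

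(b) for $k\in B$, we have $p_k>1/4$ and $L_k>p_k+1/2$.

To count vehicles, define for $1/3<t\le1/2$

$$f_t(x)=\begin{cases}0&\text{if }x<t,\\ 1/2&\text{if }t\le x\le1-t,\\ 1&\text{if }x>1-t.\end{cases}$$

A bin contains at most two weights of size $t$ or more. If it contains two, neither exceeds $1-t$. So the values of $f_t$ add up to at most 1 in any bin. This kind of counting underlies the bin packing bounds of Martello and Toth (1990) and Labbé et al. We combine it with the load by setting

$$H_k=\frac{L_k}{2t}+\mu\sum_{i\in U_k}f_t(q_i),\qquad\text{where }\mu=\frac32-\frac1{2t}>0.$$

Since $\sum_iq_i\le b$ and $\sum_if_t(q_i)\le b$,

$$\sum_kH_k\le3b/2. \tag{5}$$

For $k\in A$, let $\varphi_k=f_t(p_k)+f_t(p'_k)$. For $k\in B$, let $\varphi_k=0$ if $p_k<t$, and $\varphi_k=1$ otherwise. In both cases $\varphi_k\le1$, and $\varphi_k$ is at least the sum of $f_t$ over the parts of route $k$.

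**Proposition 3 (effect of a cut).**

For every $t\in(1/3,1/2]$,
$$H_k\ge\frac{1+\varphi_k}{2}\quad(k\in A),\qquad H_k\ge\frac{3+\varphi_k}{4}\quad(k\in B).$$
For the light route, $H_k\ge f_t(L_k)$.

**Proof.**

We omit the index $k$. A route of $A$ has $L>1/2$, and there are four cases.

1. If $p<t$, then $\varphi=0$ and $H\ge L>1/2$.
2. If $p>1-t$, the heavier part is a single customer by (a). Hence $H\ge(1-t)/(2t)+\mu=1$.
3. If $p'\ge t$, then $L\ge2t$ and $H\ge1$.
4. If $p'<t\le p\le1-t$, then $\varphi=1/2$. When the heavier part is a single customer, $H\ge1/(4t)+\mu/2=3/4$. Otherwise (a) gives $L\ge3t/2$, and again $H\ge3/4$.

For a route of $B$, property (b) gives $H\ge L>3/4$, which suffices if $p<t$. If $p\ge t$, then $L>t+1/2\ge2t$ and $H\ge1$.

For the light route, either $f_t(L)=0$, or $t\le L\le1/2$ and $f_t(L)=1/2\le H$. □

**Proposition 4 (worst case behaviour of the heuristic).**

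Let $0\le\theta\le1/2$. From a solution of distance $z$, the heuristic produces one with distance at most $(1+\theta)z$ and fewer than $(2-\theta)b+3$ vehicles. For rational $\theta$ it runs in polynomial time.

**Proof.**

All four steps are polynomial, and the distance bound follows from (1) and (4).

After step 1, any two routes have a combined load above 1, so there are at most $2b$ routes. Fix $t\in(1/3,1/2]$ and let $\Phi_t$ be the sum of $f_t$ over all pieces. A route of $A\cup B$ contributes at most $1-Y_k(1-\varphi_k)$ to $\Phi_t$. With brackets denoting indicators,

$$1-\varphi_k=\begin{cases}\frac12[p_k<t]+\frac12[p_k\le1-t]-\frac12[p'_k\ge t]&(k\in A),\\[2pt] [p_k<t]&(k\in B).\end{cases}$$

Each of the four indicators describes a set of $\mathcal F$. By (3), replacing $Y$ by $y$ changes $\sum_kY_k(1-\varphi_k)$ by less than $5/2$. Proposition 3 gives

$$1-y_k(1-\varphi_k)\le(1-2\theta)+2\theta H_k.$$

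The right-hand side also bounds the contribution of the light route. Summing and using (5), we obtain for every $t\in(1/3,1/2]$

$$\Phi_t<(1-2\theta)\,2b+3\theta b+\frac52=(2-\theta)b+\frac52. \tag{6}$$

Suppose that step 4 uses $m$ bins, and let $x$ be the weight of the piece that opens the last one.

- If $x\le1/3$, all other bins have load above $2/3$. Hence $m<3b/2+1$.
- If $x>1/2$, every bin contains a piece heavier than $1/2$. Hence $m\le\Phi_{1/2}$.
- If $1/3<x\le1/2$, consider the moment when the last bin is opened. Every other bin has load above $1-x$ and contains only pieces of weight at least $x$. It thus holds two such pieces, or one piece heavier than $1-x$. Hence $m-1/2\le\Phi_x$.

By (6), and since $2-\theta\ge3/2$, we have $m<(2-\theta)b+3$ in all three cases. □

Applying Proposition 4 to a solution of distance $z^*$, and comparing with Proposition 1, gives our main result.

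**Corollary 1.**

For $1/2\le\varepsilon\le1$, $r(\varepsilon)=2-\varepsilon$. In particular, every instance has a solution with distance at most $3z^*/2$ and fewer than $3b/2+3$ vehicles. The common factor $3/2$ cannot be lowered, even on trees, whatever constant replaces 3.

This one solution serves for every linear combination of the objectives. If each vehicle has a fixed cost $F\ge0$, its total cost is at most $3/2$ times the optimum plus $3F$.

Some additive term is necessary in Corollary 1. With $N=9$, $u=3$ and $w=4$, inequality (2) gives $z(13)\ge17>3z^*/2$, since $z^*=11$.

We may instead start from the polynomial $(3/2+\eta)$-approximation of Mathieu and Zhou. Taking $\theta=1/5$ brings both ratios below 2.

**Corollary 2.**

On trees, for every fixed $\eta>0$, a solution with distance at most $(9/5+\eta)z^*$ and fewer than $9b/5+3$ vehicles can be found in polynomial time.

## 3. Algorithm for small fleets

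When few vehicles are spare, we combine two inputs: a solution of distance $z$, with routes $U_k$ of lengths $c_k$, and a packing of the weights into $m$ bins.

Let $1/\delta\ge2$ be an integer and put $\beta=\delta^{-2}$. Give customer $i$ the *size* $x_i=\beta q_i$, so that bins have capacity $\beta$. Call $i$ *small* if $x_i<1$. Let $c(i)$ be the length of the route that collects $i$.

Only small customers will be moved. Number those of one bin so that $x_1\le\cdots\le x_n$, and put $X_j=x_1+\cdots+x_j$. The bin has the following *options*. Each has a *loss*, which measures the size sent to extra vehicles. Each also gives every small customer a *charge* $a_i$, which measures its contribution to the numbers $n_k$ in (1).

- DROP$(j)$, for $0\le j\le n$. Customers $1,\ldots,j$ go to extra vehicles. The loss is $X_j$. The charges are 0 for $i\le j$ and 1 for $i>j$.
- POOL$(j)$, for $1\le j\le n$. Customers $1,\ldots,j$ enter a pool and leave a *hole* of size $X_j$, to be refilled later. The loss is $\sum_{i\le j}x_i^2/X_j$. The charges are $x_i/X_j$ for $i\le j$ and 1 for $i>j$.

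**Proposition 5 (choice of an option).**

For any prices $\pi_1,\ldots,\pi_n\ge0$, some option satisfies
$$\text{loss}+\sum_ia_i\pi_i\le\frac12+\sum_ix_i\pi_i.$$

**Proof.**

Let $M\ge0$ be the minimum of the left-hand side, and let $T=\sum_ix_i\pi_i$. We prove by induction on $n$ that $T\ge M^2/2$. This suffices because $M-M^2/2\le1/2$. For $n=0$ we have $M=0$.

Suppose first that $x_n\ge M$. Every option for the first $n-1$ customers is an option for all $n$, at an additional cost $\pi_n$. The minimum for $n-1$ customers is therefore at least $M-\pi_n$. By induction,

$$T\ge M\pi_n+\tfrac12\max\{0,M-\pi_n\}^2\ge M^2/2.$$

Now suppose that $x_n<M$. Option DROP$(n)$ shows that $X_n\ge M$. Let $l$ be the least index with $X_l\ge M$, and put $x=x_l$, $R=X_{l-1}$ and $S=\sum_{i<l}x_i^2$.

Option DROP$(i-1)$ gives $\pi_i+\cdots+\pi_n\ge M-X_{i-1}$. Multiply this by $x_i-x_{i-1}$, where $x_0=0$, and sum over $i\le l$. The coefficient of $\pi_j$ is $\min\{x_j,x\}\le x_j$, so

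$$T\ge S+x(M-R).$$

Option POOL$(n)$ gives $T\ge\sum_ix_i(M-x_i)$. All terms of this sum are positive. Keeping the first $l$ of them,

$$T\ge MR-S+x(M-x).$$

Adding the two inequalities yields

$$2T\ge M^2+(M-x)(R+x-M)\ge M^2. \qquad □$$

The algorithm is as follows. Its third step adapts the shifting argument of tour partitioning (Haimovich and Rinnooy Kan 1985, Altinkemer and Gavish 1987) to holes of unequal sizes.

**Step 1. Choosing the options**

Solve the linear program that selects a convex combination of options for each bin and minimizes the total loss, subject to

$$\sum_{i\text{ small}}c(i)a_i\le\sum_{i\text{ small}}c(i)x_i. \tag{7}$$

There are $m+1$ constraints, so a basic optimal solution mixes options in at most one bin. In that bin, drop all small customers. Then replace POOL$(j)$ by DROP$(j)$ wherever $X_j<\delta$.

**Step 2. Classifying the holes**

Group the holes by size into classes $[d,(1+\delta)d)$, for $d=\delta,\delta(1+\delta),\delta(1+\delta)^2,\ldots$. There are at most

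$$J=1+\left\lfloor\frac{\log(\beta/\delta)}{\log(1+\delta)}\right\rfloor$$

nonempty classes. A pooled customer belongs to the class of the hole that it left.

**Step 3. Refilling the holes**

For each class, place its holes end to end around a circle. Place its customers, route by route, around a second circle of the same length. Superimpose the circles, and *reject* each customer whose arc has an endpoint of a hole in its interior. Every other customer lies within a hole and is assigned to the bin of that hole.

Use the rotation that minimizes the total rejected size. Only polynomially many rotations need be compared.

**Step 4. Adding vehicles**

Pack the dropped and rejected customers into new bins by NEXT FIT, again route by route. Assign a vehicle to each bin as in (1). □

**Proposition 6 (worst case behaviour of the algorithm).**

For fixed $\delta$, given a solution of distance $z$ and a packing into $m$ bins, the algorithm produces in polynomial time a solution with at most

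$$\left(1+\frac{\delta^2(1+2\delta)}{2(1-\delta)}\right)m+3$$

vehicles and distance at most $\big((1+\delta)\delta^{-2}+2J+2\big)z$.

**Proof.**

The linear program is feasible, since all small customers may be dropped. By duality, its value is

$$\max_{\lambda\ge0}\ \sum_{\text{bins}}\ \min_{\text{options}}\Big(\text{loss}+\lambda\sum_ic(i)(a_i-x_i)\Big).$$

Proposition 5, with $\pi_i=\lambda c(i)$, bounds this by $m/2$. The later changes in step 1 increase no charge, and they leave a total loss of at most

$$\Lambda=m/2+\beta+\delta m.$$

Give each customer that is not small the charge $a_i=1\le x_i$. Every route has total size at most $\beta$, so (7) implies

$$\sum_ic(i)a_i\le\sum_ic(i)x_i\le\beta z. \tag{8}$$

*Number of vehicles.* Consider a class with lower endpoint $d$. Each of its customers satisfies $x_i/d\le(1+\delta)a_i$. If the class has $\nu$ holes, its circle has length at least $\nu d$. Under a uniformly random rotation, customer $i$ is therefore rejected with probability at most $x_i/d$.

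The best rotation thus rejects a size of at most $(1+\delta)\sum x_ia_i$, summed over the class. The sum $\sum x_ia_i$ is exactly the loss of the options that created these holes. Hence step 4 packs a total size of at most $(1+\delta)\Lambda$.

Each new bin except the last holds more than $\beta-1$. The number of new bins is at most

$$1+\frac{(1+\delta)\Lambda}{\beta-1}=1+\frac{\delta^2(1/2+\delta)m+1}{1-\delta},$$

which gives the stated bound because $\delta\le1/2$.

*Distance.* We count the bins met by a set $U_k$.

- Each customer that is not moved accounts for one bin and has charge 1.
- In each class, the customers of $U_k$ form an arc, of length $\ell$ say. This arc overlaps at most $\ell/d+2$ holes, and $\ell/d$ is at most $1+\delta$ times the total charge of these customers.
- In step 4, $U_k$ meets at most two bins. Indeed, once a bin is opened for one of its customers, all its remaining customers fit there.

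Therefore $n_k\le(1+\delta)\sum_{i\in U_k}a_i+2J+2$. The distance bound follows from (1) and (8). □

**Corollary 3.**

As $\varepsilon\to0$,
$$r(\varepsilon)\le\frac1{2\varepsilon}+O\big(\varepsilon^{-1/2}\log(1/\varepsilon)\big).$$

**Proof.**

Apply Proposition 6 with $m=b$ and $z=z^*$. Let $1/\delta$ be the least integer, at least 2, for which $\delta^2(1+2\delta)\le2\varepsilon(1-\delta)$. Then $1/\delta=(2\varepsilon)^{-1/2}+O(1)$ and $J=O(\delta^{-1}\log\delta^{-1})$. □

## 4. Summary of results

Table 1 collects the bounds. They hold both for trees and for general graphs.

**Table 1: Worst case distance ratio with $(1+\varepsilon)b+O(1)$ vehicles**

| Range | Lower bound | Upper bound |
|---|---|---|
| $\varepsilon\ge1$ | $1$ | $1$ |
| $1/2\le\varepsilon\le1$ | $2-\varepsilon$ | $2-\varepsilon$ |
| $\varepsilon\to0$ | $(0.4045-o(1))/\varepsilon$ | $(0.5+o(1))/\varepsilon$ |

For $\varepsilon<1/2$, Proposition 1 gives $r(\varepsilon)\ge9/4-3\varepsilon/2>2-\varepsilon$. The curve therefore has a corner exactly where the two ratios equal $3/2$. Its exact shape to the left of this corner remains open, as does the question of whether $\varepsilon r(\varepsilon)$ tends to $1/(4\gamma)$.
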